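# Unbiased Approximation for Hitting Connected Minors: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akhtar, Madathil, Misra and Philip introduced unbiased vertex deletion problems, in which vertices carry colours and no colour may be over-represented in the solution. They proposed unbiased approximation as a direction for further research. We determine when it is possible for deletion to any proper minor-closed class that is closed under disjoint union.

The answer depends on an exchange property of minimal solutions. Suppose that there are $t$ colours, possibly overlapping, and that some solution has at most $k_i$ vertices of each colour $i$. If the class has the exchange property, a randomized polynomial-time algorithm finds a solution with $O(k_i+\log 2t)$ vertices of each colour $i$. Otherwise it is NP-hard to meet the budgets within any constant factor, even with disjoint colours and budgets of at least $\ln 2t$. Feedback Vertex Set, Bond Cover and Outerplanar Deletion are on the first side. Treewidth-2 Deletion, Planarization and hitting $K_{2,5}$ minors are on the second.

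## 1 Introduction

Suppose that a utility must close some junctions so that its network becomes simple enough to monitor. Each closure affects the people living nearby. An algorithm that only counts closures may put almost all of them in one community, even when a well-spread solution of the same size exists. Akhtar et al. [1] model this by giving each vertex a nonempty set $c(v)\subseteq[t]$ of colours. They design parameterized algorithms for the resulting variants of Vertex Cover and Feedback Vertex Set, and they leave approximation open.

We ask which problems can still be approximated once bias is ruled out. Throughout, $\mathcal G$ is a fixed minor-closed class that contains $K_1$, is closed under disjoint union, and is not the class of all graphs. Its forbidden minors are therefore connected. A *solution* of an $n$-vertex graph $G$ is a set $S\subseteq V(G)$ with $G-S\in\mathcal G$. We write $c_i(S)$ for the number of vertices of colour $i$ in $S$.

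> **Budgeted $\mathcal G$-Deletion**
>
> **Input:** A $t$-coloured graph $(G,c)$ and budgets $k_1,\dots,k_t$.
>
> **Task:** Find a solution $S$ with $c_i(S)\le k_i$ for all $i$.

> **$(\alpha,\beta)$-UnBiased $\mathcal G$-Deletion**
>
> **Input:** A $t$-coloured graph $(G,c)$ and an integer $k$.
>
> **Task:** Find a solution $S$ with $|S|\le k$ that is *$(\alpha,\beta)$-unbiased*, meaning that $\alpha|S|\,c_i(V(G))/n\le c_i(S)\le\beta|S|\,c_i(V(G))/n$ for all $i$.

The dividing line is a weak form of basis exchange in matroids.

**Definition.** The class $\mathcal G$ has *bounded exchange* if there are $\varepsilon>0$ and $b$ with the following property. Let $G\notin\mathcal G$, and let $S_1,\dots,S_M$ be inclusion-minimal solutions, not necessarily distinct, with every vertex in fewer than $\varepsilon M$ of them. Then there are $i,j$ and nonempty sets $A\subseteq S_i\setminus S_j$ and $B\subseteq S_j\setminus S_i$, each of size at most $b$, such that $(S_i\setminus A)\cup B$ and $(S_j\setminus B)\cup A$ are solutions. We call $(A,B)$ a *swap*.

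Our results are as follows.

**Theorem 1.** *If $\mathcal G$ has bounded exchange, there are a constant $\rho$ and a randomized polynomial-time algorithm with the following guarantee. Given a feasible instance of Budgeted $\mathcal G$-Deletion, with probability at least $1/2$ it returns a solution $Y$ with $c_i(Y)\le\rho(k_i+\ln 2t)$ for all $i$.*

**Theorem 2.** *If $\mathcal G$ does not have bounded exchange, then for every constant $\rho\ge1$ it is NP-hard to distinguish feasible instances from instances that remain infeasible when all budgets are multiplied by $\rho$. This holds even if every vertex has one colour and every $k_i\ge\ln 2t$.*

**Theorem 3.** *Fix $0\le\alpha<1<\beta$, and consider instances in which every colour's share $k\,c_i(V(G))/n$ is at least $\ln 2t$. If $\mathcal G$ has bounded exchange, a randomized polynomial-time algorithm finds an $(\alpha,\beta)$-unbiased solution of size $O(k)$ whenever one of size at most $k$ exists. Otherwise this is NP-hard for every constant factor.*

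**Theorem 4.**

1. *The outerplanar graphs have bounded exchange. So does every $\mathcal G$ that is closed under gluing two graphs at a vertex and excludes both some $K_{2,m}$ and some outerplanar graph. Examples are forests, cactus forests, and graphs with no bond of size at least a fixed constant.*
2. *Bounded exchange fails for planar graphs, for graphs of treewidth at most $\eta$ when $\eta\ge2$, and for $H$-minor-free graphs when $H$ is 2-connected and is not a minor of any $K_{2,m}$. It also fails for $K_{2,m}$-minor-free graphs when $m\ge5$.*

Without colours, a constant factor is achievable whenever $\mathcal G$ excludes a planar graph [8]. Ruling out bias therefore moves the boundary of approximability. For example, $K_{2,3}$ and $K_4$ minors can be hit together, while hitting $K_4$ minors alone is hard.

Most of the work is in Theorem 2. From lists of solutions that admit no swap, we extract a self-similar graph and turn it into a hardness gadget.

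## 2 Related Work

Colour budgets have been studied in parameterized complexity, for hitting sets [12] and for feedback vertex sets and their generalizations [1, 19]. Min-max cut problems with many objectives are known to be hard to approximate [13]. Our simplest gadget is an instance of such a problem.

Our rounding procedure is the swap rounding of Chekuri, Vondrák and Zenklusen [6], combined with a threshold rule. They developed it for matroids and related structures, and Bansal [3] obtains similar concentration from iterated rounding.

We also need a constant-factor approximation for the vertex-weighted problem. Kim, Lee and Thilikos [14] give one for Bond Cover and leave general classes of bounded treewidth open. We know of no published solution, so we prove one in Lemma 7. It combines local ratio with protrusions, as in [8, 14]. The way it merges well-linked edge sets follows Korhonen [15] and Bertram et al. [4]. Applying Simon's theorem [20] to graphs with two interfaces is an idea of Bojańczyk and Pilipczuk [5].

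## 3 Preliminaries

Membership in $\mathcal G$ is definable in monadic second-order logic (MSO) and testable in polynomial time [17, 18]. Constants may depend on $\mathcal G$.

The *thick path* $\Theta_\ell$ has hubs $h_0,\dots,h_\ell$. For each two consecutive hubs it has a *bundle* of $\ell$ further vertices adjacent to exactly those two. The *thick spider* $\Psi_\ell$ consists of three copies of $\Theta_\ell$ glued at $h_0$. Thick spiders are planar. So if $\mathcal G$ excludes some $\Psi_N$, its graphs have treewidth at most some $\eta$ [16]. In that case we fix $N$ and $\eta$ and put $N^*=(3\eta+7)(2N+2)$. The notions below are used only in that case.

**Types.** A *boundaried graph* is a graph with a tuple of *terminals*. We compare or glue two boundaried graphs only if their tuples have the same length and the same repeated entries. The graph $H\oplus F$ is obtained by identifying corresponding terminals. A *pattern* of $F$ is the family of terminal sets of some vertex-disjoint connected subgraphs. We write $F\le F'$ if:

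- for every $H$, if $H\oplus F'\in\mathcal G$ then $H\oplus F\in\mathcal G$;
- for every $H$, if $H\oplus F'$ has no $\Theta_{N^*}$ minor then neither does $H\oplus F$;
- every pattern of $F$ is a pattern of $F'$.

We write $F\equiv F'$ if $F\le F'\le F$, and call the equivalence classes *types*. For a bounded number of terminals there are finitely many types, and each is MSO-definable [7]. The relation $\le$ is preserved by gluing and by forgetting terminals. It holds whenever $F$ is a minor of $F'$ obtained without deleting or merging terminals.

For a set $P$ of edges, $V(P)$ is the set of their ends. The *boundary* $\partial P$ consists of the vertices of $V(P)$ that are terminals or are incident with an edge outside $P$. Put $P^\circ=V(P)\setminus\partial P$. We view $P$ as a boundaried graph with terminals $\partial P$ in a fixed order. A vertex set *meets* a boundaried graph if it contains one of its vertices, terminals included.

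**Contexts.** A *context* has a tuple of distinct left terminals and a tuple of distinct right terminals. A terminal in both tuples is *shared*. The product $xy$ identifies the right terminals of $x$ with the left terminals of $y$. The boundaried graphs $xF$ and $Hx$ are defined likewise. A context $e$ is *idempotent* if $ee\equiv e$. Its shared terminals then have the same index on both sides.

The *flow* $\phi(x)$ is the maximum number of disjoint left–right paths, where a shared terminal counts as a path. It is monotone under $\le$, and $\phi(xyz)\le\phi(y)$.

**Lemma 1.** *If $xyx$ has the same flow and the same number of shared terminals as $x$, then $x\le(xy)^jx$ for some $j\ge1$.*

*Proof.* Split $x=x_Lx_R$ at a minimum left–right separator $\Sigma$. Each path of a maximum family in $xyx$ meets each copy of $\Sigma$ exactly once. Hence $x_Ryx_L$ contains disjoint paths realizing a permutation of $\Sigma$. The paths at shared terminals of $x$ are trivial. Let $j$ be the order of the permutation. In $(xy)^jx=x_L(x_Ryx_L)^jx_R$, contract the concatenated paths and delete the rest of the middle. The result is $x$. ∎

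The next lemma says that repeating a deletion further along a periodic graph has no additional effect.

**Lemma 2.** *Let $e$ be idempotent, let $z$ be obtained from a power of $e$ by deleting non-terminals, and let $f=eze$. Then $ff\equiv f$.*

*Proof.* We first show that $\phi(ff)\ge\phi(f)$. Remove the shared terminals, which contribute equally to both flows. Patterns still determine which connections exist.

Let $X$ be a minimum separator of $eze^qze\equiv ff$. Its size is bounded independently of $q$. So for large $q$, two consecutive copies of $e$ in $e^q$ avoid $X$. Cutting at the interface $I$ between them gives two contexts $f_1,f_2\equiv f$.

Let $E$ be the whole power of $e$ before any deletion. Fix a component $U$ of $E$, and let $J$ be the set of indices of $I\cap U$. The parts of $E$ on the two sides of $I$ are both equivalent to $e$. Thus the vertices of $I\cap U$ are connected within the two copies that avoid $X$. It follows that $X\cap U$ meets all left–right paths of $f_1$ in $U$, or all left–right paths of $f_2$ in $U$.

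Let $\phi_J$ be the maximum number of disjoint left–right paths of $f$ whose right ends have indices in $J$. In $f_1$ such paths lie in $U$. The same holds in $f_2$. Indeed, if such a path ends at index $j$, then one fixed left terminal is connected to the $j$-th right terminal in every power of $e$. So the $j$-th vertex of $I$ and the $j$-th right terminal of $E$ lie in one component. Therefore $|X\cap U|\ge\phi_J$. Summing over $U$ gives $|X|\ge\phi(f)$.

Lemma 1 now gives $f\le(fe)^jf\le ff\le fe\equiv f$. ∎

## 4 Cascades and NP-hardness

Consider the rooted tree of depth $L$ in which every node at depth $j-1$ has $m_j$ children. A *$\sigma$-cascade* on this tree is a graph with pairwise disjoint vertex sets, called *cells*, one for each non-root node. Each cell has size at most $\sigma$, and:

- **(C1)** for each $j\in[L]$, the union of the cells at depth $j$ is a solution;
- **(C2)** for each root–leaf path, the union of the cells off that path is not a solution.

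We say that $\mathcal G$ *has cascades* if, for some $\sigma$ and every fixed $L$, $\sigma$-cascades can be built in time polynomial in $m_1\cdots m_L$. We obtain them in two ways.

A *switch* is a graph with disjoint solutions $B_1,\dots,B_L$ such that deleting all but one vertex from each $B_j$ never gives a graph in $\mathcal G$. If every $|B_j|\ge m_1\cdots m_L$, give each node at depth $j$ its own vertex of $B_j$ and remove the surplus vertices. This is a 1-cascade.

It also suffices to build, for every $d$, a $\sigma$-cascade on the binary tree of depth $d$ in time $2^{O(d)}$. Embed the required tree so that its $j$-th level lies $\lceil\log_2 2m_j\rceil$ levels below the previous one. Remove from the graph the unused cells on the used levels, and treat cells on the other levels as ordinary vertices.

**Lemma 3.** *If $\mathcal G$ has cascades, the conclusion of Theorem 2 holds.*

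*Proof.* Guruswami and Lee [10] prove the following for all $Q,L\ge2$ and $\delta>0$. Given a $QL$-uniform hypergraph, it is NP-hard to distinguish two cases:

- its vertices can be labelled from $[L]$ so that each label occurs at least $Q-1$ times in each hyperedge;
- it has no independent set containing a $\delta$ fraction of the vertices.

Assume that $\rho$ is an integer, and take $Q=L>2\rho\sigma$ and $\delta=1/L$. In the first case each label occurs at most $2L$ times in each hyperedge. In the second case every labelling from $[L]$ is constant on some hyperedge.

Let $M$ be the number of hyperedges. Put $n_0=1$, $m_j=M^2n_{j-1}^{L^2}$ and $n_j=n_{j-1}m_j$. Take a cascade $\Gamma_v$ with these parameters for each hypergraph vertex $v$.

Create one colour for each choice of a depth $j\in[L]$, a hyperedge $h$, and a node $\nu_v$ at depth $j-1$ for every $v\in h$. This colour receives the cells of $M$ children of $\nu_v$ in $\Gamma_v$, for each $v\in h$. Its budget is $2L\sigma M$. The value of $m_j$ ensures that no child is needed twice. Remove the cells of unused nodes from the graph.

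Finally, take $\rho M+1$ disjoint copies of this instance, with separate colours. Give all vertices outside cells one further colour, of budget $M$. The construction has polynomial size, so $M\ge\ln 2t$ for large $M$.

In the first case, delete from $\Gamma_v$ the cells at the depth given by the label of $v$. By (C1) this is a solution, and it respects all budgets.

In the second case, suppose that a solution $S$ respects $\rho$ times the budgets. In some copy, $S$ contains only vertices of cells. By (C2), each $\Gamma_v$ in this copy has an inner node $\nu_v$ such that $S$ meets the cell of every used child. Label $v$ by the depth of these children. On some hyperedge the label is constant. The corresponding colour has at least $L^2M>\rho\cdot2L\sigma M$ vertices in $S$, a contradiction. ∎

**Lemma 4.** *If $\mathcal G$ has cascades with $\sigma=1$, it does not have bounded exchange.*

*Proof.* Given $\varepsilon$ and $b$, take $L>1/\varepsilon$ and all $m_j=b+1$. The levels $S_1,\dots,S_L$ are disjoint minimal solutions. Suppose that $(A,B)$ is a swap between levels $i<j$. A node of $A$ has a descendant at depth $j$ outside $B$. By (C2), $(S_i\setminus A)\cup B$ is not a solution. ∎

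**Lemma 5.** *If $\mathcal G$ contains all thick spiders, it has cascades with $\sigma=1$.*

*Proof.* Take a cubic graph $J\notin\mathcal G$. For $E'\subseteq E(J)$, form $J(E',\ell)$ as follows. Replace each edge of $E'$ by $\Theta_\ell$, and replace every other edge by a pendant $\Theta_\ell$ at each end. Then $J(\emptyset,\ell)\in\mathcal G$ and $J(E(J),\ell)\notin\mathcal G$.

Choose $E'$ maximal such that $J(E',\ell)\in\mathcal G$ for all $\ell$. Choose $f\notin E'$ and $\ell_0$ with $J(E'\cup\{f\},\ell_0)\notin\mathcal G$. Lengthen the thick path of $f$ by $L$ bundles of any desired size. Deleting one new bundle leaves a minor of some $J(E',\ell)$. Keeping a vertex of each retains $J(E'\cup\{f\},\ell_0)$ as a minor. This is a switch. ∎

## 5 An Algorithm for Classes with Bounded Exchange

By Lemmas 4 and 5, a class with bounded exchange excludes a thick spider. Section 5.1 uses only this consequence.

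### 5.1 The weighted problem

Write $\lambda(X)=|\partial X|$. This function is symmetric and submodular. An edge set $X$ is *well-linked* if in every bipartition $(X_1,X_2)$ of $X$, some side has $\lambda(X_i)\ge\lambda(X)$. Single edges are well-linked.

**Lemma 6.** *There are constants $r\ge2$, $R$ and $K$ with the following property. Let $E(G)$ be partitioned into $q$ well-linked sets with $\lambda\le r$, called atoms. Suppose that a solution $S$ meets $q_S$ atoms and $q>K(q_S+1)$. Then some union of between $2$ and $R$ atoms not met by $S$ is well-linked and has $\lambda\le r$.*

*Proof.* The unmet atoms form a graph $G'\in\mathcal G$. Let $J$ be the graph on their boundary vertices in which each $\partial X$ is a clique. We first bound the treewidth of $J$ independently of $r$.

Given $Z\subseteq V(J)$, take a separation $(G_1,G_2)$ of $G'$ whose separator $\Sigma$ has size at most $\eta+1$, with at most $2|Z|/3$ vertices of $Z$ in each $G_i-\Sigma$. For an unmet atom $X$, put $X_i=X\cap E(G_i)$ and choose $i$ with $\lambda(X_i)\ge\lambda(X)$. Since $\partial X_i\subseteq(\partial X\cap V(X_i))\cup(\Sigma\cap X^\circ)$, we get
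$$|\partial X\setminus V(X_i)|\le|\Sigma\cap X^\circ|.$$
Adding all the sets $\partial X\setminus V(X_i)$ to $\Sigma$ at most doubles its size and separates the two sides in $J$. So every $Z$ has a balanced separator of size at most $2\eta+2$ in $J$. By the standard bound, $J$ has treewidth at most $8\eta+8$.

Put $r=16\eta+18$, $R=3\cdot2^r$ and $K=4rR$. Take a binary tree decomposition of $J$ of this width in which each unmet atom has its own leaf containing its boundary. For each vertex of $J$ that belongs to a met atom, mark one bag containing it. At most $rq_S$ bags are marked.

Cut the tree greedily into subtrees with more than $2^r$ and at most $R$ atom leaves each. There are more than $2rq_S$ subtrees, and more than half are adjacent to at most two others. One of these has no mark. The boundary of the union $U$ of its atoms lies in two bags, so $\lambda(U)\le r$.

Suppose that $U$ is not well-linked, and let $(U_1,U_2)$ witness this. If it splits an atom $X$, say with $\lambda(X\cap U_1)\ge\lambda(X)$, then submodularity and symmetry give
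$$\lambda(U_1\cup X)\le\lambda(U_1),\qquad \lambda(U_2\setminus X)\le\lambda(U_2).$$
Hence some witness splits no atom. Recursing on both sides partitions $U$ into at most $2^r$ well-linked unions of atoms. One of them contains at least two atoms. ∎

The last paragraph also shows that well-linkedness of a union of at most $R$ atoms can be tested in polynomial time.

**Lemma 7.** *For some constant $\rho_0$, a solution of weight at most $\rho_0$ times the optimum can be found in polynomial time, for any nonnegative vertex weights.*

*Proof.* Repeat the following while $G\notin\mathcal G$. If a vertex has weight zero, delete it and add it to the output.

Otherwise, start from single edges as atoms. As long as possible, merge between $2$ and $R$ atoms whose union is well-linked, has $\lambda\le r$, and lies in $\mathcal G$. Let $q$ atoms remain. By Lemma 6, every solution meets at least $q/(2K)$ of them.

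For each atom $X$ and one representative $H$ of each type, compute a cheapest solution of $H\oplus X$ inside $X^\circ$, if there is one. This takes polynomial time because the treewidth is bounded [7]. Let $Z_X$ consist of $\partial X$ and one vertex from each nonempty computed set. Then $|Z_X|\le K'$ for a constant $K'$. Let $z(v)$ count the sets $Z_X$ that contain $v$.

Take an optimal solution. For each atom whose boundary it avoids, in turn, replace its part inside the atom by the computed set for the type of the remaining outside graph. The result $S^*$ is optimal, and it intersects $Z_X$ whenever it meets $X$. Thus $z(S^*)\ge z(V(G))/\rho_0$, where $\rho_0=2KK'$.

Subtract $\theta z$ from the weights, with $\theta$ as large as nonnegativity allows. Some weight becomes zero, and the optimum falls by at least $\theta z(V(G))/\rho_0$. So the total weight subtracted during the whole run is at most $\rho_0$ times the original optimum. This total bounds the weight of the output. ∎

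### 5.2 Proof of Theorem 1

We may raise zero budgets to $1$.

**The initial list.** We use multiplicative weights [2]. Set $y_i=1$ for all $i$, and let $M=n\lceil\log_2 2t\rceil$. In round $j\in[M]$, give $v$ the weight $\sum_{i\in c(v)}y_i/k_i$ and compute $S_j$ by Lemma 7. Then multiply each $y_i$ by $1+c_i(S_j)/(nk_i)$.

The instance is feasible, so the optimum weight is at most $\sum_i y_i$. This sum therefore grows by a factor of at most $1+\rho_0/n$ per round. Since $1+x\ge2^x$ on $[0,1]$, we obtain
$$\frac1M\sum_{j}c_i(S_j)\le(1+2\rho_0)k_i\quad\text{for all }i.\tag{1}$$

**The rounding rules.** Start with $Y=\emptyset$, and keep $S_1,\dots,S_M$ as solutions of $G-Y$. While $G-Y\notin\mathcal G$, use the first rule that applies.

1. If some $S_j$ is not minimal, remove a redundant vertex from it.
2. If a vertex lies in at least $\varepsilon M$ sets, remove it from them and add it to $Y$.
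3. Find a swap $(A,B)$ between some $S_i$ and $S_j$. With probability $1/2$, replace $S_i$ by $(S_i\setminus A)\cup B$. Otherwise replace $S_j$ by $(S_j\setminus B)\cup A$.

Bounded exchange guarantees that some rule applies.

**Proof of correctness.** Let $x_v$ be the fraction of sets containing $v$, frozen when $v$ enters $Y$. For $U\subseteq V(G)$, put
$$\Phi_U=\sum_{v\in U}\left(x_v-x_v^2/2\right).$$
Rules 1 and 2 do not increase $\Phi_U$. Suppose that a swap involves $q\le2b$ vertices of $U$. It changes $\Phi_U$ by $\pm\xi-q/(2M^2)$, with a uniformly random sign and $|\xi|\le q/M$. Since
$$\cosh\frac{\xi}{2b}\le\exp\frac{q^2}{8b^2M^2}\le\exp\frac{q}{4bM^2},$$
the process $\exp(\Phi_U/2b)$ is a supermartingale.

By Markov's inequality, with probability at least $3/4$ no colour class $U$ ends with $\Phi_U$ more than $2b\ln4t$ above its initial value. Each vertex of $Y\cap U$ contributes at least $\varepsilon/2$ to $\Phi_U$. With (1), this gives
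$$c_i(Y)\le\frac2\varepsilon\big((1+2\rho_0)k_i+2b\ln4t\big).$$

**Analysis of the running time.** A swap is found by exhaustive search in polynomial time. Each swap decreases $\Phi_{V(G)}\in[0,n/2]$ by at least $1/M^2$ in expectation. So with probability at least $3/4$, at most $2nM^2$ swaps are needed, and we abort otherwise. Between swaps, the other rules apply only polynomially often. This proves Theorem 1. ∎

## 6 Classes without Bounded Exchange

By Lemma 3, Theorem 2 follows from the next statement.

**Proposition 1.** *If $\mathcal G$ does not have bounded exchange, it has cascades.*

Assume that $\mathcal G$ has neither. By Lemma 5 it excludes a thick spider, so types are available. We show that a region frequently met by swap-free solutions must contain a long thick path. We then show that this is impossible without a thick spider.

### 6.1 Sandwiches and systems

A *sandwich* consists of an idempotent context $e$, a boundaried graph $H$, and a set $A$ of non-terminals of $e$, such that $A$, taken in the middle copy, is a minimal solution of $H\oplus eee$. Its *size* is $|A|$.

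**Lemma 8.** *For each $w$, sandwiches with at most $w$ terminals per side have bounded size.*

*Proof.* Suppose not. Choose a largest $B\subseteq A$ on which the type of $e-(A\setminus\{v\})$, for $v\in B$, is constant. Let $y$ be one of these contexts, and put $z=e-(A\setminus B)$. We may fix the types of $H,e,z,z-B$ and $y$ while keeping $|B|$ unbounded.

Consider the marked contexts $(z,B)$ for which $z$, $z-B$ and every $z-(B\setminus\{v\})$ have these fixed types. This is an MSO condition, and our examples have treewidth at most $\eta$. Their parse trees are therefore recognized by a finite tree automaton [7]. An accepted tree with enough marks has two nested nodes with the same state and a mark between them. Pumping gives, for every $m$, such a pair with $|B|\ge m$ and size $O(m)$.

Now take $H\oplus e(ze)^L$ with its $L$ copies of $B$. Since $z\le e$, each copy is a solution. If one vertex is kept in each copy, the context has the type of $(eye)^L$. By Lemma 2 this is the type of $eye$, and $H\oplus eye\notin\mathcal G$. We have built switches, and hence cascades, a contradiction. ∎

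For $0<\varepsilon\le1/2$, an *$\varepsilon$-system* consists of boundaried graphs $H$ and $F$ and a random nonempty set $S$ of non-terminals of $F$. We require that:

- $F\in\mathcal G$, and $F$ has distinct terminals and no isolated vertices;
- $S$ is always a minimal solution of $H\oplus F$, and the type of $F-S$ is constant;
- every $P\subseteq E(F)$ with $|\partial P|\le1/\varepsilon$ satisfies
$$\Pr\big[\,0<|S\cap V(P)|\le1/\varepsilon\,\big]\le\varepsilon.\tag{2}$$

In particular, each vertex lies in $S$ with probability at most $\varepsilon$. Write $p(P)$ for the probability that $S$ meets $P$.

Systems can be *restricted*. Let $H_S$ be the part of $(H\oplus F)-S$ outside $P$, with terminals $\partial P$. Take an event of probability $\gamma$ on which $S$ meets $P$ and avoids $\partial P$, and on which the types of $H_S$ and $P-S$ are constant. Conditioned on this event, $S\cap V(P)$ defines an $(\varepsilon/\gamma)$-system on $P$. If $|\partial P|$ is bounded and $p(P)\ge2\varepsilon|\partial P|$, we can take $\gamma=\Omega(p(P))$.

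**Lemma 9.** *There are $\varepsilon$-systems with at most $r$ terminals for arbitrarily small $\varepsilon$.*

*Proof.* Take a list violating bounded exchange for a large $b$ and a much smaller $\varepsilon'$. Let $S$ be a uniformly random member.

Let $|\partial P|\le b$. Suppose that two members avoid $\partial P$, have different intersections with $V(P)$ of size at most $b$, and give $P-S$ the same type. Exchanging these intersections yields a swap, whose two sides are nonempty by minimality. So each type accounts for at most one such intersection. It follows that
$$\Pr[0<|S\cap V(P)|\le b]\le(b+T_b)\varepsilon'\le1/b,$$
where $T_b$ counts the types with at most $b$ terminals.

Partition $E(G)$ into as few atoms as possible, subject to each atom having $p<1/(2K)$. Single edges qualify. The number $q$ of atoms exceeds $2K$, because $S$ always meets one. Some member meets fewer than $q/(2K)$ atoms. Lemma 6 gives a well-linked union $U\in\mathcal G$ with $\lambda(U)\le r$. By the choice of the partition, $p(U)\ge1/(2K)$. Restrict to $U$. ∎

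### 6.2 Systems must branch

A *decomposition* of $F$ is a rooted binary tree whose leaves are the edges of $F$. Let $F_s$ be the set of edges below a node $s$. The *width* is $\max_s|\partial F_s|$. A graph in $\mathcal G$ with boundedly many terminals has a decomposition of bounded width. For $s'$ below $s$, let $F_{s,s'}$ be the context with edges $F_s\setminus F_{s'}$, left terminals $\partial F_s$ and right terminals $\partial F_{s'}$.

We use Simon's theorem [20]. For every finite semigroup there is an $h$ such that every word has a factorization tree of height at most $h$, in which each inner node either has two children or has children that all evaluate to the same idempotent. We apply it to types of contexts, adding a zero for undefined products.

**Lemma 10.** *For each $w$ there is a constant $K_w$ such that the following holds for small $\varepsilon$. Take an $\varepsilon$-system with a decomposition of width at most $w$, a node $s'$ below $s$, an event $\mathcal A$, and $\delta\ge\varepsilon$. Suppose that $\Pr[\mathcal A\text{ and }S\text{ meets }P]\le\delta$ for every subtree $P$ hanging off the path from $s$ to $s'$. Then $\Pr[\mathcal A\text{ and }S\text{ meets }F_{s,s'}]\le K_w\delta$.*

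*Proof.* Assume $w\ge1$. Call $\Pr[\mathcal A\text{ and }S\text{ meets }x]$ the *mass* of $x$. Write $F_{s,s'}$ as a product of one-step contexts, each of mass at most $(2w+1)\delta$. Take a factorization tree of height at most $h$.

Suppose that its root has mass greater than $4^h(2w+1)\delta$. As long as possible, move to a child with at least a quarter of the current mass. We stop at an inner node of mass $\mu>3\delta$ whose children all have mass below $\mu/4$. It has more than two children, so they share one idempotent type.

With probability greater than $\mu/2>\varepsilon$, the set $S$ meets this node but neither its first nor its last child. Its part in the remaining children then forms a sandwich, and so has bounded size by Lemma 8. This contradicts (2). ∎

**Corollary 1.** *For each $w$ there is a $\delta>0$ such that no $\delta$-system has an edge partition $E_1,\dots,E_q$ with $p(E_i)\le\delta$ and $|\partial(E_1\cup\dots\cup E_i)|\le w$ for all $i$.*

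*Proof.* Hang bounded-width decompositions of the $E_i$ along a path that ends at $E_1$. Lemma 10 gives $1=p(F)=O(\delta)$. ∎

**Lemma 11.** *For each $w$ there is a $\gamma>0$ such that the following holds for small $\varepsilon$. Every decomposition of width at most $w$ of an $\varepsilon$-system has incomparable nodes $s_0,s_1$ such that $S$ meets both $F_{s_0}$ and $F_{s_1}$ with probability at least $\gamma$, and meets neither with positive probability.*

*Proof.* Descend from the root, always taking a child with larger $p$. Each step at most halves $p$. So for any fixed $q$ we find nodes $v_1,\dots,v_q$ with $4^{-i}/2<p(F_{v_i})\le4^{-i}$. By Ramsey's theorem, for a suitable $q=q(w)$ there are indices $i<j<l<m$ such that all contexts between the four corresponding nodes have one type. That type is idempotent.

With probability at least $3/4$, the set $S$ avoids $F_{v_1}$. So if the lemma fails, no two incomparable nodes below $v_1$ are met together with probability at least $\gamma$. Apply Lemma 10 with the event that $S$ meets $F_{v_j}$. It shows that $S$ meets both $F_{v_j}$ and $F_{v_i,v_j}$ with probability at most $K_w\gamma$.

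Also $p(F_{v_j})-p(F_{v_l})\ge4^{-q}$. Hence with probability at least $4^{-q}-K_w\gamma$, the set $S$ meets $F_{v_j,v_l}$ and avoids both $F_{v_i,v_j}$ and $F_{v_l,v_m}$. This again gives a sandwich, which contradicts (2) when $\gamma$ and $\varepsilon$ are small. ∎

### 6.3 Branching forces thick paths

**Lemma 12.** *For each $w$ there is an $\varepsilon>0$ such that, in every $\varepsilon$-system with a decomposition of width at most $w$, the graph $F$ has a $\Theta_{N^*}$ minor.*

*Proof.* **Step 1: a self-similar system.** The *signature* of a system is the triple of types of $H$, $F$ and $F-S$. Call a signature *persistent* if it occurs, with width at most $w$, for arbitrarily small $\varepsilon$. There are finitely many signatures, so for small $\varepsilon$ only persistent ones occur.

For each persistent signature, apply Lemma 11 to a system with very small $\varepsilon$. Restrict to $F_{s_0}$ and to $F_{s_1}$ using one common event. This gives two persistent *child* signatures. Removing $F_{s_0}$ and $F_{s_1}$, while keeping their boundaries, leaves a context with two holes. We record two values of $S$: one from the common event, and one that avoids both holes.

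Having a $\Theta_{N^*}$ minor depends only on the signature and passes from a child to its parent. So it suffices to treat a signature in a sink strong component of the child relation. From each of its two children there is a walk back to it.

Substitute the two-hole contexts along these walks. Fill each hole off the walks with its original graph. Let $C(\cdot,\cdot)$ be the resulting two-hole context. Let $B$ be the union, within $C$, of the recorded solutions of the first kind. Let $A$ be the recorded solution of the second kind in the topmost context.

Put $F'=F-S$, $C'=C-B$, $D_0=C'(\cdot,F')$ and $D_1=C'(F',\cdot)$. The signatures match at every substitution, so
$$C(F,F)\equiv F,\qquad C'(F',F')\equiv F'\equiv(C-A)(F,F),\qquad HD_0\equiv HD_1\equiv H.\tag{3}$$
Moreover, $H\oplus F'\in\mathcal G$ and $H\oplus F\notin\mathcal G$.

**Step 2: a small cut.** For a word $x$ in $D_0,D_1$, obtain $\hat x$ by using $C,F$ in place of $C',F'$. By (3), we have $xF'\equiv F'$, $\hat xF\equiv F$ and $Hx\equiv H$.

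Neither flow nor the number of shared terminals increases when a word is extended. So some nonempty word $u$ minimizes both. After taking a power, $u$ and $e=\hat u$ are idempotent. Let $a=u(e-A)e$, where $A$ is deleted from the first copy of $C$. Then
$$aF\equiv F',\qquad ua\equiv a\equiv ae,\qquad a\le ue.$$

Let $\kappa=\phi(u)$, and split $u=u_Lu_R$ at a separator $\Sigma$ of size $\kappa$. Take a maximum family of disjoint left–right paths in $u_Ra$, each meeting $\Sigma$ once. Let $\Sigma'$ be the set of their starting vertices. It contains all shared terminals of $u$. Let $X=\Sigma\setminus\Sigma'$, taken in the middle copy of $uuu$, and put
$$g=u\,(uuu-X)\,u.$$

Both $g$ and $a\equiv ua$ have flow at most $|\Sigma'|$. On the other hand, $egae$ has flow at least $|\Sigma'|$. To see this, note that all of $\Sigma$ is linked to the left end, since every power of $u$ has flow $\kappa$. The set $\Sigma'$ is linked to the right end avoiding $X$, since the part to the right of $\Sigma$ is equivalent to $u_Ra$.

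By Lemma 2, $(egae)^2$ also has flow $|\Sigma'|$. So do its factors $g(aee)g$ and $a(eeg)a$. Lemma 1 gives, for suitable exponents,
$$g\le(gaee)^jg\le uae\equiv a,\qquad a\le(aeeg)^{j'}a\le uega.$$
Applying these contexts to $F$ yields
$$gF\le F',\qquad F'\le uegF'.\tag{4}$$

**Step 3: a candidate cascade.** For an integer $q\ge2$, define
$$\Gamma_0=u^{q+5}F,\qquad\Gamma_d=u^{q+5}C'(\Gamma_{d-1},\Gamma_{d-1}).$$
In each factor $u^{q+5}$, take as a cell the copy of $X$ whose deletion turns the last five factors into $g$. These cells are indexed by the binary tree of depth $d$, and each has size at most $w$.

We have $\Gamma_d\le F$. By (3) and (4), deleting all cells on one level gives a graph that is at most $F'$. So $H\oplus\Gamma_d$ satisfies (C1).

Let $\Gamma_d^*\le F'$ be $\Gamma_d$ with all cells deleted. Obtain $D_{i,d}$ from $D_i$ by replacing $F'$ with $\Gamma_d^*$. Suppose that, for some $q$, we have $\phi(uD_{i,d}u)=\kappa$ for all $i$ and $d$. Lemma 1 then gives
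$$u\le(uD_{i,d})^ju\le(uD_i)^{j-1}uD_{i,d}u,$$
and hence $H\le HuD_{i,d}u$. Apply this inequality along a root–leaf path. It shows that deleting all cells off the path leaves a graph outside $\mathcal G$, because $H\oplus F\notin\mathcal G$. This is (C2). Ignoring the root cell, we have binary cascades of size $O(2^d)$, contrary to our assumption.

So for every $q$ there are $i$ and $d$ with $\phi(uD_{i,d}u)<\kappa$. By symmetry, take $i=0$.

**Step 4: a large minimal cut.** Define $\hat\Gamma_d\equiv F$ using $e,C$ in place of $u,C'$. Write $\Gamma_d^*=\hat\Gamma_d-W^*$. We claim that
$$F'\le\hat\Gamma_d-W\quad\text{whenever }W\subseteq W^*\text{ and }|W|\le q-2.$$
By induction on $d$ and (3), the part below the top factor $e^{q+5}$ is at least $F'$ after the deletion. Among the first $q$ copies of $e$, one other than the first is untouched. The others are each at least $u$, and the last five together are at least $g$. Thus $\hat\Gamma_d-W\ge uegF'\ge F'$, by (4).

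Put $y=u_R\,C'(\cdot,\hat\Gamma_d)\,u_L$. This context has $\kappa$ terminals per side, and $\phi(y-W^*)<\kappa$. Choose $W\subseteq W^*$ minimal with $\phi(y-W)<\kappa$. Since $\phi(uD_0u)=\kappa$, the claim gives $|W|\ge q-1$.

**Step 5: a thick path.** Let $\Sigma^*$ be a separator of $y-W$ of size at most $\kappa-1$. For each $v\in W$, there are $\kappa$ disjoint left–right paths in $y-(W\setminus\{v\})$. One uses $v$, and that one avoids $\Sigma^*$.

For at least $|W|/(\kappa\cdot\kappa!)$ choices of $v$, the paths induce the same permutation of the terminals, and the path through $v$ has the same start. These vertices are adjacent to two fixed components $U,U'$ of $y-W-\Sigma^*$. Here $U$ contains that start and no right terminal, while $U'$ contains the corresponding end and no left terminal.

Repeat one of these path families in a large power of $y$, and follow the path from the chosen start. It returns to the same terminal index after every $\kappa!$ copies. In every $2(\kappa+1)!$-th copy, replace its segment by $U$, $U'$ and their common neighbours. The vertices of $U\cup U'$ are not shared, so each lies in at most $\kappa+1$ consecutive copies. The replacements are therefore disjoint. Contracting everything between consecutive sets of common neighbours gives $\Theta_{N^*}$ as a minor, once $q$ is large.

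Finally, $y^m$ is a subgraph of $(e\,C(\cdot,\hat\Gamma_d))^m\,eF\equiv F$. So $F$ has a $\Theta_{N^*}$ minor. ∎

### 6.4 Completing the proof

**Lemma 13.** *The edges of any $F\in\mathcal G$ can be partitioned into sets $E_1,\dots,E_q$ with no $\Theta_{N^*}$ minor, such that each union $E_1\cup\dots\cup E_i$ shares at most $2\eta+2$ vertices with the remaining edges.*

*Proof.* We may assume that $F$ is connected. Call a connected vertex set *long* if it induces a graph with a $\Theta_{2N+1}$ minor. If there is none, one set suffices. Otherwise take a largest family of disjoint long sets, and grow it into a partition of $V(F)$ into connected *parts*.

No part is adjacent to three others, since this would give a $\Psi_N$ minor. So the parts are arranged in a path or a cycle. By maximality, any $j$ parts together contain at most $j$ disjoint long sets. In particular, with $\ell=\eta+2$, no union of at most $3\ell$ parts has a $\Theta_{N^*}$ minor. We may thus assume that there are more than $3\ell$ parts.

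Group them into windows of $\ell$ consecutive parts, leaving fewer than $\ell$ over. A window cannot contain $\ell$ disjoint paths from its first part to its last. Otherwise the unions of one path and one part would form a bramble of order $\ell$, forcing treewidth at least $\eta+1$. By Menger's theorem, each window has a separator of size at most $\eta+1$ between its first and last parts. Cut at these separators. Each resulting edge set lies within $3\ell$ parts, and each initial union is bounded by two separators. ∎

*Proof of Proposition 1.* Take an $\varepsilon$-system from Lemma 9 and partition it by Lemma 13. Choose $\delta$ by Corollary 1 for $w=r+2\eta+2$. For $\varepsilon\le\delta$, some $E_i$ has $p(E_i)>\delta$. Restriction gives an $O(\varepsilon/\delta)$-system of bounded width on $E_i$. For small $\varepsilon$, Lemma 12 gives a $\Theta_{N^*}$ minor in $E_i$, a contradiction. This proves Proposition 1 and Theorem 2. ∎

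## 7 Unbiased Solutions and Concrete Classes

### 7.1 Proof of Theorem 3

Add one more colour containing all vertices, and write $s_i=k\,c_i(V(G))/n$. Apply Theorem 1 with budgets $\lceil\beta s_i\rceil$. It gives a solution $Y$ with $c_i(Y)\le\rho's_i$ for a constant $\rho'$.

Fix a small $\xi>0$ and a large constant $\Lambda\ge\rho'/\xi$. If $\Lambda k\ge n$, output $V(G)$. Otherwise add each vertex to $Y$ independently with probability $\Lambda k/n$. Since $s_i\ge\ln2t$, Chernoff bounds show that with probability at least $1/2$ every count lies in $(1\pm2\xi)\Lambda s_i$. This includes the total size. For small $\xi$, the result is an $(\alpha,\beta)$-unbiased solution of size $O(k)$.

For hardness, take an instance from Theorem 2 with gap $\beta\rho$. Add isolated vertices until $c_i(V(G))=qk_i$ for one integer $q$ and all $i$. Put $k=\sum_i k_i$, so that the share of colour $i$ is $k_i$. A solution within the budgets extends to an exactly proportional solution of size $k$. Conversely, an $(\alpha,\beta)$-unbiased solution of size at most $\rho k$ has at most $\beta\rho k_i$ vertices of each colour $i$. ∎

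### 7.2 Proof of Theorem 4

**Classes with bounded exchange.** The classes in part 1 exclude some $K_{2,m}$, and hence a thick spider. We first prove Lemma 8 for them directly.

Take a sandwich and $v\in A$. Put $x=e(e-A)e$ and $y=e(e-(A\setminus\{v\}))e$. If $\phi(y)=\phi(x)$, Lemma 2 gives $\phi(yxy)=\phi(y)$. Lemma 1 then gives $y\le(yx)^jy\le x$, contradicting the minimality of $A$. So restoring any $v\in A$ increases the flow.

Remove a minimum separator from $x$. Each $v\in A$ is adjacent to a remaining component with a left terminal and to one with a right terminal. Since $eee\equiv e\in\mathcal G$ has no $K_{2,m}$ minor, $|A|\le mw^2$.

Thus Corollary 1 holds. If bounded exchange fails, Lemma 9 gives $\varepsilon$-systems with at most $r$ terminals. We construct the partition that Corollary 1 forbids.

The class is closed under gluing at a vertex. So if $|\partial P|\le1$, minimality gives $S\cap P^\circ=\emptyset$ and $p(P)\le\varepsilon$. Set aside such pendant parts, keeping only the blocks on paths between terminals in the block forest. The remaining block forest has at most $r$ leaves.

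A theorem of Dang and Thomas [9] and of Huynh et al. [11] states that 2-connected graphs excluding a fixed apex-forest and a fixed outerplanar graph as minors have bounded pathwidth. The graph $K_{2,m}$ is an apex-forest. So if $\mathcal G$ excludes an outerplanar graph, what remains has bounded pathwidth. List its edges along a path decomposition, and insert each pendant part at its attachment vertex. This is the forbidden partition.

For outerplanar graphs, each remaining block has at most $r$ vertices that are terminals or lead to terminals through other blocks. In each 2-connected block, choose an inner face at each such vertex, and keep the subtree of the weak dual spanning these faces. The graph that is kept has bounded pathwidth.

Every discarded part $P$ hangs on a kept chord $vv'$. If $S$ avoids $v$ and $v'$, outerplanarity depends only on whether $P-S$ still connects them. Hence $S\cap P^\circ$ is empty or is a minimal $v$–$v'$ separator, which has size at most two. By (2), $p(P)\le3\varepsilon$. Inserting each $P$ next to its chord again gives the forbidden partition.

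**Classes without bounded exchange.** Every block of a thick spider is some $K_{2,\ell}$ or an edge. So the first three families in part 2 contain all thick spiders, and Lemmas 4 and 5 apply.

For $K_{2,m}$ with $m\ge5$, start with an edge whose ends have $m-2$ common neighbours of degree two. To *grow* an edge $xy$, add a path $x,v,p,q,y$ with three new vertices, and make $\{v\}$ a cell. Grow the initial edge, and recursively grow $pq$ and $qy$. At the last level, instead give $p$ and $q$ two new common neighbours.

If the cells of one branch survive, two disjoint paths join the initial edge to the edge $pq$ of its leaf. They give a $K_{2,m}$ minor, so (C2) holds.

The whole graph becomes outerplanar if each group of added common neighbours is reduced to one vertex. Consider a $K_{2,j}$ model with $j\ge3$. We may assume that its $j$ middle branch sets are single vertices and that its other two branch sets avoid the groups. Its middle vertices then come from at most two sources, each a group or a single ordinary vertex. After one level of cells is deleted, no block contains both the initial group and a leaf group. Thus $j\le\max(m-1,4)<m$, so (C1) holds. Lemma 4 completes the proof. ∎

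## 8 Conclusion

For proper minor-closed classes closed under disjoint union, bounded exchange decides whether colour budgets can be met up to a constant factor and an additive logarithmic term. When it holds, swap rounding achieves this guarantee. When it fails, the task is NP-hard.

With overlapping colours, some additive term is necessary even for Feedback Vertex Set, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In the reduction of Lemma 3, use a cycle of length $L$ for each hypergraph vertex. For each hyperedge and each $j$, let the $j$-th vertices of its cycles form a colour of budget $2L$. This gives a gap of nearly $L/2$.

We leave three questions open. Can the additive term be removed for every class with bounded exchange when the colours are disjoint? Is bounded exchange decidable from the forbidden minors? What is the classification when forbidden minors may be disconnected?
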